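# Finite Follow-Up Can Make the Regression Error Decide the Rate in Deconvolution Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the model $Z=m(X)+\varepsilon$ when the real covariate $X$ is seen only through a right censored version of $X+E$. If $E$ is ordinary smooth of order $\beta$, and $m$ and the design density have $k$ derivatives, the classical squared error rate is $n^{-2k/(2k+2\beta+1)}$. We show that finite follow-up can make this rate unattainable, and we determine what replaces it.

We assume that $X,E,\varepsilon$ and the censoring variable are independent, the last three with known laws. Smoothness is imposed only on an interval where the design density is bounded below, and follow-up ends sufficiently far beyond that interval. The inverse filter of $E$ satisfies regularity and nonlocality conditions, which hold for symmetric gamma errors unless $\beta$ is an even integer.

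The design density is then not identified, but $m$ can still be estimated. If $\varepsilon$ is super smooth of order $\gamma$ and has a finite moment of some positive order, the pointwise and integrated minimax risks are of exact order $(\log n)^{-2/\gamma}$. If $\varepsilon$ is ordinary smooth of order $\gamma>3/2$, and two derivatives of its characteristic function decay at least as fast, the integrated minimax risk is $n^{-2/\kappa+o(1)}$, where

$$\kappa=\max\Big\{2+\frac{2\beta+1}{k},\ \ \min(2\gamma-1,4)+\frac{2\beta}{k},\ \ 2\gamma-1\Big\}.$$

## CHAPTER 1. INTRODUCTION

In nonparametric regression with errors in variables, the rate of convergence is usually read from the measurement error. It is polynomial for an ordinary smooth error and logarithmic for a super smooth one. Fan and Truong [2] proved this for complete data. Ozkan [1] states the same two rates when the contaminated covariate is right censored.

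Deconvolution need not be a local operation. Recovering $m$ at one point may require the law of the contaminated covariate beyond the end of follow-up. Our goal is to find the cost of that missing information.

Under Assumptions A–C of Chapter 2, the cost is set by the error in the response. If that error only has conditional mean zero, $m$ is not identified. If it is independent of the other variables and has a known law satisfying Definition 2.1 or 2.2, the integrated minimax risk over a local smoothness class is as follows. The first four rows hold up to a factor $n^{o(1)}$, and the last up to constants.

| Regression error $\varepsilon$ | Minimax risk |
|---|---|
| ordinary smooth, $\frac32<\gamma\le\frac32+\frac1{2k}$ | $n^{-2k/(2k+2\beta+1)}$ |
| ordinary smooth, $\frac32+\frac1{2k}\le\gamma\le\frac52$ | $n^{-2k/((2\gamma-1)k+2\beta)}$ |
| ordinary smooth, $\frac52\le\gamma\le\frac52+\frac\beta k$ | $n^{-k/(2k+\beta)}$ |
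| ordinary smooth, $\gamma\ge\frac52+\frac\beta k$ | $n^{-2/(2\gamma-1)}$ |
| super smooth of order $\gamma$ | $(\log n)^{-2/\gamma}$ |

The measurement error is ordinary smooth in every row, yet only the first row has the exponent of [1, 2]. With normal regression errors the risk is of order $1/\log n$, whatever $k$ and $\beta$ are.

The rest of this chapter reviews earlier work and sets up the model. Chapter 2 proves the rates, Chapter 3 gives examples, and Chapter 4 lists what remains open.

### 1.1 Literature Review

Optimal rates for density deconvolution are due to Fan [3], and those for regression to Fan and Truong [2]. Comte and Taupin [4] gave adaptive regression estimators. Belomestny and Goldenshluger [5] showed that distant mass can affect deconvolution rates when the error characteristic function has zeros. These works have no censoring, and our error characteristic functions have no zeros.

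Censored and contaminated durations were treated by Chakrabarty [6] for the density and by Comte, Samson and Stirnemann [7] for the hazard. Ozkan [1] considers regression, using the inverse probability weights discussed by Satten and Datta [8]. That work measures error by an adjusted mean square error and gives no lower bound. We know of no earlier source for the last four rows of the table in this problem.

Several ideas used below have precedents. Schennach and Hu [9] use independence of the regression error for identification when the measurement error law is unknown. Genovese et al. [10] study deconvolution of measures carried by manifolds, and the law of $(X,m(X))$ is such a measure. In interior tomography, truncated data determine an image up to a smooth function [11], and structural assumptions can remove the ambiguity [12]. Formula (2.2) below plays a similar role.

### 1.2 Model Construction

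Let $X,E,\varepsilon,C$ be independent real random variables, and put

$$Z=m(X)+\varepsilon,\qquad Y=X+E,\qquad W=\min(Y,C),\qquad \delta=1\{Y\le C\}.$$

We observe $n$ independent copies of $(W,\delta,Z)$. The density $f$ of $X$ is unknown. The densities $f_E$ of $E$ and $q$ of $\varepsilon$ are known, as is $\bar G(y)=P(C\ge y)$. Follow-up is finite:

$$\tau=\sup\{y:\bar G(y)>0\}<\infty .$$

We do not adopt two side conditions of [1], namely that $Y\ge0$ and that $E$ is independent of $\delta$. Neither is compatible with an error supported on the whole line, for which $P(\delta=1\mid E=e)=P(C-X\ge e)$ runs from 1 to 0. One may think of $X$ as a log time.

Fix a compact interval $I$ and a compact interval $I_0$ of positive length in its interior. Fix an integer $k\ge1$ and constants $0<\lambda<B$ with $\lambda|I|<1$. Let $\mathcal F$ consist of the pairs $(f,m)$ with

$$f\le B\ \text{on }\mathbb R,\qquad \int m^2f\le B^2,\qquad f\ge\lambda\ \text{on }I,\qquad \|f\|_{C^k(I)},\ \|m\|_{C^k(I)}\le B.$$

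The $C^k$ norm is the largest supremum norm of the derivatives of orders $0,\dots,k$. As in [1], $m$ need not be smooth or bounded outside $I$, and the lower bounds use this freedom. The risks are

$$R_n=\inf_{\hat m}\sup_{\mathcal F}\mathbb E\int_{I_0}(\hat m-m)^2,\qquad R_n(x_0)=\inf_{\hat m}\sup_{\mathcal F}\mathbb E\big(\hat m(x_0)-m(x_0)\big)^2 .$$

## CHAPTER 2. THE RATE OF CONVERGENCE

Write $\varphi_K(t)=\int e^{itx}K(x)\,dx$, and let $\varphi_E,\varphi_\varepsilon$ be the characteristic functions of the errors. The $L^2$ Sobolev norm of order $\sigma$ is $\|\cdot\|_{(\sigma)}$. Implied constants do not depend on $n$ or on the member of $\mathcal F$.

**Definition 2.1.** The error $\varepsilon$ is *super smooth of order* $\gamma>0$ if $\mathbb E|\varepsilon|^p<\infty$ for some $p>0$ and, with positive constants,

$$d_0e^{-c_1|s|^\gamma}\le|\varphi_\varepsilon(s)|\le d_1e^{-c_2|s|^\gamma}\qquad(s\in\mathbb R).$$

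**Definition 2.2.** The error $\varepsilon$ is *ordinary smooth of order* $\gamma$ if, with positive constants,

$$|\varphi_\varepsilon(s)|\ge d_0(1+|s|)^{-\gamma},\qquad |\varphi_\varepsilon^{(j)}(s)|\le d_1(1+|s|)^{-\gamma}\qquad(s\in\mathbb R,\ j=0,1,2).$$

**Assumption A.** The density $f_E$ is positive almost everywhere, and $\varphi_E$ is smooth and has no zeros. For some $\beta>0$ and every $j\ge0$,

$$|\varphi_E(t)|\lesssim(1+|t|)^{-\beta},\qquad |(1/\varphi_E)^{(j)}(t)|\lesssim_j(1+|t|)^{\beta-j}.$$

The *inverse filter* $\Gamma$ is the tempered distribution with Fourier transform $1/\varphi_E$. For each $l$, the transform of $x^j\Gamma^{(l)}$ is integrable for all large $j$. Hence, away from the origin, $\Gamma$ is smooth and all its derivatives decrease rapidly.

**Assumption B.** There is $t_0>0$ such that $\max I+t_0+1<\tau$ and $|\Gamma|\le\lambda/20$ on $(-\infty,-t_0]$.

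**Assumption C.** There is a real $u\in C_c^\infty(\tau,\infty)$ with $\int u=0$ such that $g=\Gamma*u$ satisfies

$$g>\lambda\ \text{on }I,\qquad \|g\|_{C^k(I)}<B,\qquad \int_Ig<1.$$

Given A, Assumption B holds for every sufficiently large $\tau$. It is used only for upper bounds. Assumption C expresses nonlocality and is used only for negative results. Chapter 3 verifies it in examples.

**What censoring hides.** The function $g$ is Schwartz, $\int g=0$, and $g*f_E=u$. Put $Y^*=Y$ if $Y\le\tau$, and $Y^*=\infty$ otherwise. An observation is a function of $(Y^*,Z,C)$. Since $u$ is supported beyond $\tau$ and has integral zero, for any finite signed measure $\nu$,

$$\text{adding } g(x)\,dx\,\nu(dz)\text{ to the law of }(X,Z)\text{ does not change the law of }(Y^*,Z).\tag{2.1}$$

For example, let $m=0$ and $f\gtrsim(1+x^2)^{-1}$. For small $c$, the densities $f$ and $f+cg$ give the same observations, so $f$ is not identified on $I$.

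Now drop the independence of $\varepsilon$ and $X$ for a moment. Let $f$ be the Cauchy density, and let $Z$ be binary with $P(Z=1\mid X=x)=\frac12\pm cg(x)/f(x)$. Both choices satisfy conditions (B1)–(B4) of [1], and by (2.1) they give the same observations. Their regression functions differ throughout $I$, so no estimator is consistent under those conditions alone.

**What remains observable.** Let $\Gamma_1$ be $\Gamma$ times a smooth cutoff with values in $[0,1]$, equal to 1 on $(-\infty,-t_0-1]$ and to 0 on $[-t_0,\infty)$. Put $\Gamma_0=\Gamma-\Gamma_1$ and $a=\Gamma_1*f_E$. Then $\Gamma_1$ is Schwartz, $|a|\le\lambda/20$, and every derivative of $a$ is bounded.

For a smooth $K$ supported in $I$, let $K^\sharp(y)=\int K(x)\Gamma_0(x-y)\,dx$. This function vanishes for $y>\max I+t_0+1$, so $\bar G$ is bounded below on its support. Also $\|K^\sharp\|_{(\sigma)}\lesssim\|K\|_{(\sigma+\beta)}$.

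For the test functions $\psi$ used below, let $\psi^\flat$ have Fourier transform $\varphi_\psi(s)/\varphi_\varepsilon(-s)$. Then $\mathbb E\psi^\flat(z+\varepsilon)=\psi(z)$. Define

$$\hat T(K,\psi)=\frac1n\sum_{i=1}^n\frac{\delta_i}{\bar G(W_i)}K^\sharp(W_i)\psi^\flat(Z_i),\qquad F_\psi=f\cdot\psi(m).$$

The weights remove the censoring, and $\Gamma_0*f_E$ is the unit mass at zero minus $a$. Therefore

$$T(K,\psi):=\mathbb E\hat T(K,\psi)=\int K\,(F_\psi-a*F_\psi).\tag{2.2}$$

The term $a*F_\psi$ is smooth and small, but it does not decrease with $n$.

### 2.1 Case 1: Super Smooth Regression Error

**Theorem 2.1.** Suppose that A, B and C hold and that $\varepsilon$ satisfies Definition 2.1. Then, for every $x_0\in I_0$,

$$R_n\asymp R_n(x_0)\asymp(\log n)^{-2/\gamma}.$$

Two lemmas prepare the lower bound, and they serve in Case 2 as well. Call a law of $(X,M)$ *admissible* if $X$ has density $f$, $M=m(X)$ whenever $X\in I$, the functions $f$ and $m|_I$ satisfy the conditions of $\mathcal F$, and $\mathbb EM^2\le B^2$. It generates observations through $Z=M+\varepsilon$.

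**Lemma 2.1.** The observation law generated by an admissible law is a total variation limit of observation laws from $\mathcal F$ with the same $m|_I$.

*Proof.* Cut $\mathbb R\setminus I$ into intervals of length at most $1/j$. On each one of positive probability the conditional law of $X$ is atomless. We can therefore define a measurable $m_j$ there so that $m_j(X)$ has the conditional law of $M$. Put $m_j=m$ on $I$. Then $(f,m_j)\in\mathcal F$.

The laws of $(X,M)$ and $(X,m_j(X))$ have a coupling in which the second coordinates agree and the first differ by at most $1/j$. So the observation laws differ by at most $\sup_{|v|\le1/j}\|f_E(\cdot+v)-f_E\|_1$, which tends to zero. ∎

Admissible laws may thus be used in the lemmas of Le Cam and Assouad [13, Chapter 2]. We use these in the following form, with $c$ a small constant. Two hypotheses whose one-observation laws have total variation or $\chi^2$ distance at most $c/n$ force a risk of at least a constant times their squared separation. For a hypercube of disjointly supported perturbations whose neighbours are this close, the squared separations add.

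Choose a compact interval $I'$, with $I$ in its interior, on which $\lambda<g<B$ and $\int_{I'}g<1$. Fix the following objects:

- a smooth $\omega$ supported in $I'$, with $0\le\omega\le1$ and $\omega=1$ on $I$;
- a density $f\le B$ with $f=g$ on $I'$ and $f\gtrsim(1+x^2)^{-1}$;
- a constant $c_0>0$ with $c_0|g|\le f/2$;
- a probability law $\pi_*$ with density $\asymp(1+z^2)^{-2}$ and second moment at most $B^2$.

Write $[z]$ for the unit mass at $z$, and put $\|\xi\|_w^2=\iint(1+y^2)(1+z^2)^2\xi(y,z)^2\,dy\,dz$.

**Lemma 2.2.** Let $m_0,m_1$ be bounded by $B/2$ and have $C^k(I)$ norm at most $B$. Let $\nu\ne0$ be a signed measure with $\nu(\mathbb R)=0$ and total variation $\|\nu\|\le c_0$. Suppose that $\pi=|\nu|/\|\nu\|$ has second moment at most $B^2/2$. Let $\xi$ be the convolution of $f_E\otimes q$ with

$$\omega(x)g(x)\big([m_1(x)]-[m_0(x)]-\nu\big)(dz)\,dx .$$

Then there are admissible laws with regression functions $m_0,m_1$ on $I$ whose observation laws satisfy

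$$\|\mathbb P_1-\mathbb P_0\|\le\|\xi\|_1,\qquad \chi^2(\mathbb P_1,\mathbb P_0)\lesssim\|\xi\|_w^2 .$$

*Proof.* For $j=0,1$ define

$$\sigma_j=\Big(\omega g\,[m_j(x)]+(1-\omega)\big\{\tfrac f2(\pi+\pi_*)+jg\nu\big\}\Big)(dz)\,dx .$$

These measures are nonnegative because $|g|\|\nu\|\le f/2$. Both have first marginal $f$, and both are admissible. Their difference is the measure in the statement plus $g\,dx\otimes\nu$. By (2.1), the laws of $(Y^*,Z)$ differ by the image of $\xi$. This gives the first bound.

Under $\sigma_0$ the density $p$ of $(Y,Z)$ satisfies

$$p(y,z)\ge\tfrac12\big(((1-\omega)f)*f_E\big)(y)\,(\pi_**q)(z)\gtrsim(1+y^2)^{-1}(1+z^2)^{-2}.\tag{2.3}$$

Indeed, the first convolution is continuous and positive, and it inherits the lower tail bound of $f$. The Cauchy–Schwarz inequality on $\{y>\tau\}$ now gives $\chi^2\le\iint\xi^2/p\lesssim\|\xi\|_w^2$. ∎

**Proof of Theorem 2.1.** *Lower bound.* Take a real Schwartz function $V$ with $\varphi_V=1$ on $[-1,1]$, and let $V_r=r^{-1}V(\cdot/r)$. Put

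$$m_0=0,\qquad m_1=cr,\qquad \nu(dz)=\big(V_r(z-cr)-V_r(z)\big)\,dz.\tag{2.4}$$

The norm $\|\nu\|$ does not depend on $r$ and tends to zero with $c$. So Lemma 2.2 applies for a small fixed $c$ and all small $r$. With $q_r=q-V_r*q$,

$$\xi(y,z)=\big((\omega g)*f_E\big)(y)\,\big(q_r(z-cr)-q_r(z)\big).$$

The transform of $q_r$ vanishes on $[-1/r,1/r]$, so $\|q_r\|_2\lesssim e^{-c'r^{-\gamma}}$. Also $\int|z|^p|q_r|\lesssim1$. For every $t>0$,

$$\|q_r\|_1\lesssim t^{1/2}e^{-c'r^{-\gamma}}+t^{-p}.$$

Optimizing in $t$ gives $\|\xi\|_1\lesssim e^{-c''r^{-\gamma}}$. This is $o(1/n)$ when $r$ is a small multiple of $(\log n)^{-1/\gamma}$. Le Cam's lemma gives both lower bounds.

*Upper bound.* Let $b=(4c_1/\log n)^{1/\gamma}$, and put

$$\psi(z)=\Big(\frac{\sin(z/2)}{z/2}\Big)^2,\qquad \psi_\theta(z)=\psi\Big(\frac{z-\theta}{b}\Big).$$

For $x\in I_0$, let $K$ be a fixed smooth probability density rescaled to $[x-b^2,x+b^2]$. Let $\hat m(x)$ be the smallest maximizer of $\theta\mapsto\hat T(K,\psi_\theta)$ on $[-B,B]$. By (2.2), uniformly in $\theta$,

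$$|T(K,\psi_\theta)-f(x)\psi_\theta(m(x))|\le\lambda/20+O(b).$$

The modulus of $\varphi_{\psi_\theta}$ does not depend on $\theta$, is supported in $[-1/b,1/b]$, and has integral $2\pi$. The density of $Y$ is at most $B$. Hence, for each $s$, the sample mean of $\delta K^\sharp(W)e^{-isZ}/\bar G(W)$ has standard deviation $O(n^{-1/2}\|K^\sharp\|_2)$. Fourier inversion gives

$$\mathbb E\sup_\theta|\hat T-T|(K,\psi_\theta)\lesssim e^{c_1b^{-\gamma}}n^{-1/2}b^{-2\beta-1}\lesssim n^{-1/8}.$$

So, except with probability $O(n^{-1/8})$, the statistic $\hat T(K,\psi_\theta)$ is within $\lambda/4$ of $f(x)\psi_\theta(m(x))$ for all $\theta$. Comparing $\theta=\hat m(x)$ with $\theta=m(x)$ gives $\psi((m(x)-\hat m(x))/b)\ge1/2$. Since $\psi(z)\le4/z^2$, we get $(\hat m(x)-m(x))^2\le8b^2$. The loss is always at most $4B^2$, and all bounds are uniform in $x\in I_0$. ∎

### 2.2 Case 2: Ordinary Smooth Regression Error

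**Theorem 2.2.** Suppose that A, B and C hold and that $\varepsilon$ satisfies Definition 2.2 with $\gamma>3/2$. Put

$$\kappa_1=2+\frac{2\beta+1}k,\qquad \kappa_2=\min(2\gamma-1,4)+\frac{2\beta}k,\qquad \kappa_3=2\gamma-1,$$

and $\kappa=\max(\kappa_1,\kappa_2,\kappa_3)$. Then $R_n=n^{-2/\kappa+o(1)}$.

The proof takes four lemmas. The first gives the lower bound, the second describes an estimator, and the last two bound its error.

**Lemma 2.3.** For $j=1,2,3$ we have $R_n\ge n^{-2/\kappa_j-o(1)}$.

*Proof.* By Plancherel's theorem, $\|\xi\|_w^2\lesssim\sum_{i\le1,\,j\le2}\|\partial_t^i\partial_s^j\varphi_\xi\|_2^2$. Assumption A gives $|\varphi_E|+|\varphi_E'|\lesssim(1+|t|)^{-\beta}$.

*The exponent $\kappa_3$.* Use (2.4) again. The $z$-factor of $\xi$ has transform $(e^{icrs}-1)(1-\varphi_V(rs))\varphi_\varepsilon(s)$. Therefore

$$\|\xi\|_w^2\lesssim\int_{|s|\ge1/r}|s|^{-2\gamma}\,ds\lesssim r^{\kappa_3}.$$

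Take $r$ to be a small multiple of $n^{-1/\kappa_3}$ and apply Le Cam's lemma.

*The exponent $\kappa_2$.* Let $h=(r/B)^{1/k}$, $m_0(x)=r\sin(x/h)$ and $m_1=m_0+cr$. With $\Theta$ uniform on $[0,2\pi]$, let $\nu$ be the law of $r\sin\Theta+cr$ minus the law of $r\sin\Theta$. Since $\sin\Theta$ has a density, Lemma 2.2 applies for a small fixed $c$ and all small $r$.

Write $G=\omega g$. Then $\xi(\cdot,z)=f_E*\{G\,\Phi(\cdot/h,z)\}$, where

$$\Phi(\vartheta,z)=q(z-r\sin\vartheta-cr)-q(z-r\sin\vartheta)-(\nu*q)(z)=\sum_{l\ne0}\Phi_l(z)e^{il\vartheta}.$$

The choice of $\nu$ has removed the term $l=0$. The transform of $\xi$ in $y$ is $\varphi_E(t)\sum_{l\neq0}\Phi_l(z)\varphi_G(t+l/h)$. For $i=0,1$ and $l\ne0$,

$$\sum_{l'}|\varphi_G^{(i)}(t+l'/h)|\lesssim1,\qquad\int(1+|t|)^{-2\beta}|\varphi_G^{(i)}(t+l/h)|\,dt\lesssim h^{2\beta}.$$

The Cauchy–Schwarz inequality and Parseval's identity give

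$$\|\xi\|_w^2\lesssim h^{2\beta}\sup_\vartheta\int(1+z^2)^2\Phi(\vartheta,z)^2\,dz .$$

The transform of $\Phi(\vartheta,\cdot)$ is

$$\varphi_\varepsilon(s)\,(e^{icrs}-1)\big(e^{irs\sin\vartheta}-\mathbb Ee^{irs\sin\Theta}\big).$$

This function and its first two derivatives are $O\big((1+|s|)^{-\gamma}\min\{1,r^2(1+|s|)^2\}\big)$. Hence

$$\|\xi\|_w^2\lesssim h^{2\beta}r^{\min(2\gamma-1,4)}\log(1/r)\lesssim r^{\kappa_2}\log(1/r).$$

Le Cam's lemma applies with $r$ a small multiple of $(n\log n)^{-1/\kappa_2}$.

*The exponent $\kappa_1$.* This is the exponent of [2]. We include a proof because the law of $\varepsilon$ is prescribed here. Take a density $f\le B$ with $f=\lambda$ on $I$ and $f\gtrsim(1+x^2)^{-1}$. Given $X=x\notin I$, let $M$ have law $\pi_*$. The lower bound for $p$ in (2.3) then holds for every $m|_I$.

Fix a smooth $\zeta\le1$ that is positive on $(0,1)$ and zero elsewhere, and an integer $p\ge\beta+1$. Define the Prouhet–Thue–Morse signs $e_j$ by $\prod_{l=0}^{p-1}(1-w^{2^l})=\sum_je_jw^j$. Put $\zeta_*(v)=\sum_je_j\zeta(v-j)$.

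Let $h$ be a large multiple of $r^{1/k}$. Consider the functions $m=r\sum_i\pm\zeta_*((\cdot-x_i)/h)$, with $\asymp1/h$ disjointly supported terms in $I_0$. Changing one sign changes the density of $(Y,Z)$ by a function $\xi$ with transform

$$\pm2i\lambda\Big\{\varphi_E(t)e^{itx_i}\prod_{l=0}^{p-1}(1-e^{i2^lht})\Big\}\,\varphi_\varepsilon(s)\,h\int_0^1e^{ihtv}\sin(rs\zeta(v))\,dv .$$

The factor in braces and its derivative are $O(h^\beta)$. The sine and its first two $s$-derivatives are $O(r(1+|s|))$. Plancherel's theorem in $v$ gives

$$\|\xi\|_w^2\lesssim h^{2\beta+1}r^2\int(1+|s|)^{2-2\gamma}\,ds\lesssim r^{\kappa_1}.$$

Assouad's lemma gives $R_n\gtrsim r^2$ when $r$ is a small multiple of $n^{-1/\kappa_1}$. ∎

**Construction of the estimator.** Fix $\kappa'>\kappa$ and put $r=n^{-1/\kappa'}$. Divide $I_0$ into equal *windows* of length $\ell\asymp n^{-\eta}$. Divide each window into equal *blocks*, and each block into $16k$ equal closed *cells* of length $h\asymp r^{1/k}$. Since $\kappa'$ exceeds each $\kappa_j$, we can choose $\eta>0$ so small that $h\log n=o(\ell)$ and

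$$\begin{aligned}
n^{\eta-1/2}h^{-\beta-1/2}&=o(r),\\
n^{\eta-1/2}\ell^{-1/2}h^{-\beta}&=o\big(r^{\min(\gamma-1/2,\,2)}\big),\\
n^{\eta-1/2}\ell^{-1/2}(\ell^{-1}\log n)^{\beta}&=o\big(r^{\gamma-1/2}\big).
\end{aligned}\tag{2.5}$$

Fix an integer $N\ge1/\eta$. Let $\zeta_i$ be the copy of $\zeta$ on cell $i$. For a set $S$ of cells, let $\zeta_S=\sum_{i\in S}\zeta_i$.

*Test functions in $z$.* Take $\rho\in C_c^\infty$ with $0\le\rho\le1$ and $\rho=1$ on $[-B,B]$. Take a smooth nondecreasing $\chi$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. The family $\Psi$ contains $\psi_j(z)=\rho(z)z^j$ for $j=0,1,2$, with weight $v_\psi=1$. It also contains

$$\psi^\pm_{j,\theta,b}(z)=\rho(z)(z-\theta)^j\chi\Big(\pm\frac{z-\theta}b\Big),\qquad\text{with weight } v_\psi=b^{j+1/2-\gamma}.$$

Here $j\in\{0,1,2\}$ satisfies $j<\gamma-1/2$, and $\theta,b\in r\mathbb Z$ satisfy $|\theta|\le2B$ and $r\le b\le2B$.

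We have $\|\psi\|_{(\gamma)}\lesssim v_\psi$ and $\|\psi\|_{(\gamma+1)}\lesssim v_\psi/r$. To see this, write $\chi(v/b)=\sum_{l\ge0}\{\chi(v/b_l)-\chi(v/b_{l+1})\}$ with $b_l=2^lb$. Only terms with $b_l\lesssim1$ meet the support of $\rho$. The $l$th term contributes $O(b_l^{j+1/2-\sigma})$ to the norm of order $\sigma$, and the sum is geometric.

*Concentration.* Suppose that $\|K\|_{(\beta)}\lesssim v_K$ and $\|K\|_{(\beta+1)}\lesssim v_K/h$. The density of $(Y,Z)$ is at most $B\|q\|_\infty<\infty$, so a summand of $\hat T(K,\psi)$ has second moment $O(v_K^2v_\psi^2)$. By the inequality $\|F\|_\infty^2\le\|F\|_2\|F'\|_2$, the summand is $O(v_Kv_\psi(hr)^{-1/2})$. Since $nhr\gtrsim1$, Bernstein's inequality gives

$$P\big(|\hat T-T|(K,\psi)>\tfrac12n^{\eta-1/2}v_Kv_\psi\big)\le2e^{-cn^\eta}.\tag{2.6}$$

The same holds when $\hat T$ is computed from half of the sample.

*Notation for pairs.* For $(f_0,m_0),(f_1,m_1)\in\mathcal F$, put

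$$\Delta=m_1-m_0,\qquad D_\psi=f_1\psi(m_1)-f_0\psi(m_0).$$

On a given window, let $P_\psi$ be the degree $N$ Taylor polynomial of $a*D_\psi$ at the centre. It is linear in $\psi$. For bounded $\psi$ we have, on the window,

$$|a*D_\psi-P_\psi|\lesssim\|\psi\|_\infty/n,\qquad |P_\psi|\le(\lambda/10+o(1))\|\psi\|_\infty.\tag{2.7}$$

Write $P_j=P_{\psi_j}$ and $Q_x(z)=P_2(x)-2zP_1(x)+z^2P_0(x)$. We often omit $x$.

*First half of the sample.* Take a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k-1$ vanish. Let $K_x$ be this kernel with centre $x$ and bandwidth $h$, so that $v_{K_x}=h^{-\beta-1/2}$. Let $\mathcal F_1$ consist of the members of $\mathcal F$ with

$$|T-\hat T|(K_x,\psi_j)\le r\qquad(j=0,1)$$

for all $x$ in a grid of $I_0$ of mesh $\asymp r$. By (2.2) and Taylor's theorem, any two members of $\mathcal F_1$ satisfy

$$D_{\psi_j}-a*D_{\psi_j}=O(r)\quad\text{on }I_0\qquad(j=0,1).\tag{2.8}$$

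For every $l$, the functions $a*F_{\psi_j}$, $j\le2$, lie in a fixed ball of $C^l(I_0)$. For $l>N$, such a ball is covered by $\exp(O(n^{1/(l-N)}))$ sets of $C^N$ diameter $1/n$ [14]. So $\mathcal F_1$ splits into at most $\exp(n^{\eta/2})$ classes, within each of which these three functions vary by at most $1/n$ in $C^N(I_0)$. By (2.8), $f$ and $m$ vary by $O(r)$ on $I_0$ within a class. Choose a representative of each class.

*Test functions in $x$.* For each window and each ordered pair of representatives $(\tilde f_0,\tilde m_0),(\tilde f_1,\tilde m_1)$, list the following functions.

(a) Take closed half-lines $U_0,U_1$ with endpoints in $r\mathbb Z$. Let $S$ be the set of cells of the window throughout which $\tilde m_0\in U_0$ and $\tilde m_1\in U_1$. Call such an $S$ *listed*. There are $O(r^{-2})$ of them. For each, list an orthogonal basis of $\{\zeta_Sp:\deg p\le N\}$.

(b) On each cell, let $\bar f,\mu_0,\mu_1$ be the degree $k-1$ Taylor polynomials of $\tilde f_1,\tilde m_0,\tilde m_1$ at its centre. Let $\tilde Q$ be the function $Q$ of the two representatives. Put
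$$\tilde e=\bar f(\mu_1-\mu_0)^2-\tilde Q(\mu_0),\qquad K_*=\sum_i\frac{\zeta_i\,\tilde e}{\max_{\text{cell }i}|\tilde e|},$$
with $0/0=0$. List $K_*$, $K_*\mu_0$ and $K_*\mu_0^2$.

(c) List the copies on the window of $\zeta(x)x^l$, for integers $0\le l\le\log n$.

Normalize the nonzero functions in (a) and (b) by $\int K^2=\ell$. On each cell they equal $\zeta_i$ times a polynomial of bounded degree. By equivalence of norms and interpolation, (2.6) applies to them with $v_K=\ell^{1/2}h^{-\beta}$. For (c) it applies with $v_K=\ell^{1/2}(\ell^{-1}\log n)^\beta$.

*Second half of the sample.* Choose $(\hat f,\hat m)\in\mathcal F_1$ satisfying

$$|T-\hat T|(K,\psi)\le n^{\eta-1/2}v_Kv_\psi$$

for all listed $K$ and all $\psi\in\Psi$. If there is none, put $\hat m=0$. In both halves we round the statistics to multiples of $1/n$. This is negligible compared with the thresholds, and it makes every choice a function of a countably valued statistic, hence measurable.

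From now on a window is rescaled to $[0,1]$. Integrals, norms and measures refer to that scale.

**Lemma 2.4.** With probability $1-O(e^{-cn^\eta})$, the estimate exists, and the truth $(f_0,m_0)$ and the estimate $(f_1,m_1)$ satisfy the following on every window, uniformly over $\psi\in\Psi$:

$$P_0=f_1-f_0+O(r),\qquad P_1=f_1m_1-f_0m_0+O(r),\tag{2.9}$$

$$\Big|\int K(D_\psi-P_\psi)\Big|\le o\big(r^{\min(\gamma-1/2,\,2)}\big)\,v_\psi\|K\|_2,\tag{2.10}$$

$$\Big|\int\zeta(x)x^l(D_\psi-P_\psi)\,dx\Big|\le o\big(r^{\gamma-1/2}\big)\,v_\psi\qquad(l\le\log n).\tag{2.11}$$

In (2.10), $K$ is any function in (b), or any $\zeta_Sp$ with $S$ listed and $\deg p\le N$.

*Proof.* The list depends only on the first half of the sample and has $\exp(O(n^{\eta/2}))$ members. By (2.5), (2.6) and a union bound, the truth passes both stages with the stated probability. Subtract the constraints for the truth from those for the estimate, and use (2.2), (2.5), (2.7) and (2.8). The Taylor error is negligible because $r^{\gamma-1/2}\ge n^{-1/2}$. Passing from a basis in (a) to its span costs at most a factor $\sqrt{N+1}$. ∎

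The next two lemmas are deterministic. In them, the representatives are those of the classes of $(f_0,m_0)$ and $(f_1,m_1)$. We use the Remez inequality [15]: a polynomial of degree at most $N$ that is bounded by 1 on a subset of $[0,1]$ of measure $c$ is bounded by $(4/c)^N$ on $[0,1]$.

**Lemma 2.5.** If $3/2<\gamma\le5/2$, then (2.9) and (2.10) imply $\int\Delta^2\lesssim r^2\log n$ for large $n$.

*Proof.* Choose an integer $B_0\ge1$ such that, for $l=0,1$, the function $m_l$ is within $B_0r$ of $\tilde m_l$ and, on each block, within $B_0r$ of a polynomial $p_l$ of degree less than $k$. Put $B_1=5B_0+1$, $B_2=2B_1+2$ and $B_3=B_1+B_2$.

*Step 1: from level sets to cells.* Let $U_0,U_1$ be half-lines such that $\{m_0\in U_0,\ m_1\in U_1\}$ has measure at least $1/4$. We claim that some listed $S$ contains at least $1/8$ of the cells and satisfies $\operatorname{dist}(m_l,U_l)\le B_1r$ throughout, for $l=0,1$.

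At least a quarter of the cells meet the given set. Discard those in whose interior a nonconstant $p_l$ is at distance exactly $2B_0r$ from $U_l$. This removes fewer than $2k$ of the $16k$ cells in each block. On the remaining cells $\operatorname{dist}(p_l,U_l)\le2B_0r$, so $\operatorname{dist}(\tilde m_l,U_l)\le4B_0r$. Enlarge $U_l$ by between $4B_0r$ and $(4B_0+1)r$, so that its endpoint lies in $r\mathbb Z$. The corresponding $S$ proves the claim.

For such an $S$, the Remez inequality gives

$$\|p\|_\infty^2\lesssim\int\zeta_Sp^2\qquad(\deg p\le N).\tag{2.12}$$

*Step 2: a common level.* Let $\theta$ be the largest multiple of $r$ for which $\{\min(m_0,m_1)\ge\theta\}$ has measure at least $1/4$. We claim that $\{\max(m_0,m_1)\le\theta+B_2r\}$ also has measure at least $1/4$.

Otherwise, on a set of measure more than $1/2$, one function is below $\theta+r$ and the other is above $\theta+B_2r$. One of the two orderings occupies measure at least $1/4$. Apply Step 1 to it and take $\psi=\psi^+_{0,\theta+B_1r,r}$. Then $D_\psi=f_1$ throughout $S$, or $D_\psi=-f_0$ throughout $S$. By (2.7) and (2.12), $|\int\zeta_S(D_\psi-P_\psi)|\gtrsim1$. By (2.10) the same quantity is $o(1)$, a contradiction.

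*Step 3: the unknown polynomials are small away from that level.* Steps 1 and 2 give two listed sets satisfying (2.12). On the first, $m_0,m_1\le\theta+B_3r$. On the second, $m_0,m_1\ge\theta-B_3r$.

Let $\psi=\psi^\pm_{j,\theta,b}$ with $j\le1$ and $b\ge B_3r$. Then $D_\psi$ vanishes on one of these two sets. Taking $K=\zeta_SP_\psi$ in (2.10) and using (2.12) gives

$$\|P_\psi\|_\infty\lesssim b^j(r/b)^{\gamma-1/2}\le rb^{j-1}.\tag{2.13}$$

For $b=B_3r$, the function $\psi_1-\theta\psi_0-\psi^+_{1,\theta,b}-\psi^-_{1,\theta,b}$ is bounded by $2b$. So (2.7) and (2.13) give $P_1-\theta P_0=O(r)$. By (2.9),

$$f_1(m_1-\theta)=f_0(m_0-\theta)+O(r),\qquad f_1\Delta=-P_0\,(m_0-\theta)+O(r).\tag{2.14}$$

*Step 4: summation over distances from the level.* For $b=2^lB_3r\le2B$ with $l\ge0$, let $S$ be the listed set given by $U_0=U_1=\{z:\pm(z-\theta)\ge3b\}$. With $\psi=\psi^\pm_{0,\theta,b}$ we have $D_\psi=f_1-f_0=P_0+O(r)$ on $S$. Taking $K=\zeta_SP_0$ in (2.10) and using (2.13) gives

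$$b^2\int\zeta_SP_0^2\lesssim r^2 .$$

Let $w_i$ be the minimum of $|m_0-\theta|$ on cell $i$. Suppose that $w_i$ exceeds a large multiple of $r$. By (2.14), $m_1-\theta$ then has the sign of $m_0-\theta$ on that cell, and modulus at least $\lambda w_i/(2B)$. So the cell belongs to one of the above sets with $b\asymp w_i$. The other cells have $w_i=O(r)$. Summing over the $O(\log n)$ values of $b$,

$$\sum_iw_i^2\int\zeta_iP_0^2\lesssim r^2\log n .$$

Finally, on any block, polynomials with $\deg p<k$ and $\deg P\le N$ satisfy

$$\int_{\text{block}}p^2P^2\lesssim\sum_{i\text{ in the block}}\Big(\min_{\text{cell }i}p^2\Big)\int\zeta_iP^2 .$$

Indeed, the right side is continuous and homogeneous of degree two in each polynomial. It is positive when both are nonzero, because some cell contains no zero of $p$. Rescaling the block and using compactness gives the inequality.

Apply it with $p=p_0-\theta$ and $P=P_0$. We obtain $\int P_0^2(m_0-\theta)^2\lesssim r^2\log n$, and (2.14) finishes the proof. ∎

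For $\gamma>5/2$, inequality (2.10) no longer resolves the $z$-scale $r$. We use it instead to show that $m_0$ and $m_1$ lie on opposite sides of a root of the quadratic $Q_x$. These roots vary regularly enough for (2.11) to apply.

**Lemma 2.6.** If $\gamma>5/2$, then (2.9)–(2.11) imply $\int\Delta^2\lesssim r^2$ for large $n$.

*Proof.* Put $d=\|\Delta\|_2$, $L(z)=P_1-zP_0$ and $H=P_1^2-P_0P_2$. For all $z$ and $t$,

$$Q(z+t)=Q(z)-2tL(z)+t^2P_0,\qquad H=L(z)^2-P_0Q(z).\tag{2.15}$$

By (2.9), $L(m_0)=f_1\Delta+O(r)$.

*Step 1: a quadratic identity.* Define

$$e(z)=f_1(m_1-z)^2-f_0(m_0-z)^2-Q(z).$$

Equivalently, $e(z)=(D_{\psi_2}-P_2)-2z(D_{\psi_1}-P_1)+z^2(D_{\psi_0}-P_0)$. Applying (2.10) to the three bounded functions in (b) gives $\int K_*e(\mu_0)=o(r^2)$.

By (2.9), $e(\mu_0)=e(m_0)+O(r^2)$. By (2.15) and $\tilde Q(\mu_0)=Q(\mu_0)+O(1/n)$, we have $\tilde e=e(m_0)+O(r^2+r|\Delta|)$. Equivalence of polynomial norms on each cell gives $\int|\tilde e|\lesssim\int K_*\tilde e$. Together these yield

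$$\|Q(m_0)-f_1\Delta^2\|_1\lesssim r^2+rd .$$

By (2.9) and (2.15), the same bound holds for $\|Q(m_1)+f_0\Delta^2\|_1$ and for $\|H-f_0f_1\Delta^2\|_1$.

Suppose that the lemma is false. Then $d/r\to\infty$ along some sequence of sample sizes, pairs and windows. We pass to subsequences freely. The polynomials $H/d^2$ are bounded in $L^1$, so they converge to a polynomial $H_\infty$, and

$$\frac{f_0f_1\Delta^2}{d^2},\quad\frac{f_0Q(m_0)}{d^2},\quad-\frac{f_1Q(m_1)}{d^2}\quad\longrightarrow\quad H_\infty\quad\text{in }L^1.\tag{2.16}$$

Thus $H_\infty\ge0$ and $\int H_\infty\ge\lambda^2$, so $H_\infty>0$ except at finitely many points. Outside a set of measure $o(1)$ we therefore have $Q(m_0)>0>Q(m_1)$, and $Q_x$ has a root between $m_0(x)$ and $m_1(x)$.

Let $\theta_1\le\dots\le\theta_4$ be the quantiles of $m_0$ of orders $\frac15,\dots,\frac45$, rounded to $r\mathbb Z$.

*Step 2: no two of these levels are within $O(d)$.* Suppose that two are, and call one of them $\theta$. Then $|m_0-\theta|=O(d)$ on a set of measure at least $1/5$. By (2.16) and Markov's inequality, there are a constant $\Lambda$ and sets $A$ of measure at least $1/6$ on which

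$$|m_0-\theta|,\ |m_1-\theta|\le\Lambda d,\qquad |Q(m_0)|\le\Lambda d^2 .$$

On $A$ we have $L(\theta)=O(d)$ and $Q(\theta)=O(d^2)$. The Remez inequality extends both bounds to $[0,1]$. So we may assume that $Q_x(\theta+dt)/d^2$ converges, uniformly on compact sets, to a polynomial $Q_\infty(x,t)$.

Call $x$ *good* if $Q(m_0)>2\alpha d^2$ and $Q(m_1)<-2\alpha d^2$. By (2.16), we can fix $\alpha>0$ so that the other points eventually have measure at most $\lambda/(30(\lambda+B))$.

Cut $[0,1]$ into finitely many fixed intervals $U$, with centres $x_U$, such that $|Q_\infty(x,t)-Q_\infty(x_U,t)|\le\alpha$ for $x\in U$ and $|t|\le\Lambda$. The set

$$O_U=\{t:|t|\le\Lambda,\ Q_\infty(x_U,t)\le0\}$$

is a union of at most two closed intervals. Since $r=o(d)$, we can choose $\psi_U$ with $0\le\psi_U\le1$ that equals 1 on $(\theta+dO_U)\cap[-B,B]$, vanishes outside the $3r$-neighbourhood of that set, and is a signed sum of at most four functions $\psi^+_{0,\cdot,r}$.

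For large $n$, we have $\psi_U(m_0)=0$ at the good points of $U$, and $\psi_U(m_1)=1$ at the good points of $U\cap A$. Everywhere $D_{\psi_U}\ge-B$. Therefore

$$\sum_U\int_UD_{\psi_U}\ge\frac\lambda6-\frac\lambda{30}=\frac{2\lambda}{15}.$$

On the other hand, the functions $\zeta x^l$ span a dense subspace of $L^2[0,1]$. By (2.11), the bounded functions $D_{\psi_U}-P_{\psi_U}$ tend weakly to zero. So (2.7) bounds the same sum by $\lambda/10+o(1)$, a contradiction.

We may now assume that all gaps between the four levels, divided by $d$, tend to infinity.

*Step 3: two levels at which $Q$ is large.* Put $Q^*(\theta)=\sup_x|Q_x(\theta)|$. Suppose that $Q^*=O(d^2)$ at three of the levels, and let $s$ be the smaller of their two gaps. The second divided difference gives $P_0=O(d^2/s^2)$. Then (2.15) gives $L=O(d^2/s)$ at the middle level, and hence $H=O(d^4/s^2)=o(d^2)$. This contradicts $H_\infty\ne0$. So there are two levels $\theta<\theta'$ at which $Q^*/d^2\to\infty$.

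*Step 4: a polynomial weak limit.* Write $Q^*=Q^*(\theta)$, and choose $b\in r\mathbb Z$ with $b^2\asymp rQ^*/d$. Then $r\le b\to0$ and $b^2=o(Q^*)$. With $\chi_\theta(z)=\chi((z-\theta)/b)$,

$$\rho(z)Q_x(z)\chi_\theta(z)=Q_x(\theta)\,\psi^+_{0,\theta,b}(z)-2L_x(\theta)\,\psi^+_{1,\theta,b}(z)+P_0(x)\,\psi^+_{2,\theta,b}(z).$$

The three coefficients are polynomials in $x$ of degree at most $N$. By (2.15), their sizes are $Q^*$, $O(\sqrt{Q^*})$ and $O(1)$.

Apply (2.11) term by term, using $(r/b)^{\gamma-1/2}\le(r/b)^2$. We obtain polynomials $\Pi_n$ of degree at most $2N$ such that, for every fixed polynomial $p$,

$$\int\zeta p\,\big\{f_0Q(m_0)\chi_\theta(m_0)-f_1Q(m_1)\chi_\theta(m_1)-\Pi_n\big\}=O\Big(\frac{r^2Q^*}{b^2}\Big)=O(rd)=o(d^2).\tag{2.17}$$

On the set $\{|m_0-\theta|\le2b+|\Delta|\}$, formula (2.15) gives

$$|Q(\theta)|\lesssim|Q(m_0)|+\Delta^2+b^2 .$$

The right side has integral $o(Q^*)$, while $Q(\theta)/Q^*$ may be assumed to converge to a nonzero polynomial. So this set has measure $o(1)$. Outside it, $m_0$ and $m_1$ lie on the same side of $\theta$, and $\chi_\theta(m_0)=\chi_\theta(m_1)=1\{m_0>\theta\}$.

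Let $w$ be a weak $L^2$ limit of $H_\infty1\{m_0>\theta\}$. By (2.16) and (2.17), $\int\zeta p\,\Pi_n/d^2\to\int\zeta p\,w$ for every $p$. Taking $\deg p\le2N$ shows that $\Pi_n/d^2$ converges to a polynomial. Taking all $p$ shows that $w$ equals this polynomial. The same argument applies to $\theta'$.

*Step 5: three bands and two roots.* Consider the bands $(-\infty,\theta)$, $(\theta,\theta')$ and $(\theta',\infty)$. By Step 4, $H_\infty1\{m_0\in\text{band}\}$ has a polynomial weak limit for each band. Step 4 also shows that $m_0$ is within $r$ of $\theta$ or $\theta'$ only on a set of measure $o(1)$. By the choice of quantiles, each band therefore has measure at least $1/5-o(1)$. So none of the three polynomials is zero.

Choose a fixed interval $U$ on which, for large $n$, we have $H>0$, the polynomials $Q(\theta)$ and $Q(\theta')$ have no zeros, and $P_0$ either has no zeros or vanishes identically. To find $U$, normalize these polynomials, pass to limits, and avoid the zeros of the limits.

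For $x\in U$, the roots of $Q_x$ are real and simple, and there are at most two. They are continuous in $x$ and never equal $\theta$ or $\theta'$. Hence one band, the same along a subsequence, contains no root for any $x\in U$.

Outside a set of measure $o(1)$, the band containing $m_0(x)$ also contains $m_1(x)$ and a root between them. So the limit polynomial of the root-free band vanishes on $U$, and hence identically. This contradiction proves the lemma. ∎

**Proof of Theorem 2.2.** Lemma 2.3 gives the lower bound. On the event of Lemma 2.4, apply Lemma 2.5 or Lemma 2.6 and sum over the windows. Off that event the loss is bounded. Therefore $R_n\lesssim n^{-2/\kappa'}\log n$ for every $\kappa'>\kappa$. ∎

## CHAPTER 3. EXAMPLES

### 3.1 Measurement Errors

**Proposition 3.1.** Let $\varphi_E(t)=(1+t^2)^{-\beta/2}$, where $\beta>0$ is not an even integer. Then A holds, and C holds for every $\tau>\max I$. In particular, for any class $\mathcal F$ of Section 1.2, Assumptions A–C all hold once $\tau$ is large enough.

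*Proof.* The error is a difference of two independent gamma variables, and A is immediate. Write $\beta/2=p-\alpha$ with $p$ an integer and $0<\alpha<1$. Stieltjes' formula gives

$$(1+t^2)^{-\alpha}=\frac{\sin\pi\alpha}{\pi}\int_1^\infty(s^2-1)^{-\alpha}\frac{2s}{s^2+t^2}\,ds .$$

Invert the Fourier transform and apply $(1-d^2/dx^2)^p$. For $x\neq0$,

$$\Gamma(x)=c_\beta\int_1^\infty(s^2-1)^{\beta/2}e^{-s|x|}\,ds,\qquad c_\beta\ne0 .$$

Let $\mathcal L$ be a continuous linear functional on $C^k(I)$ that annihilates $\Gamma*u$ for all $u\in C_c^\infty(\tau,\infty)$ with $\int u=0$. Then the function

$$y\mapsto\int_1^\infty(s^2-1)^{\beta/2}\,\mathcal L(e^{s\,\cdot})\,e^{-sy}\,ds$$

is constant on $(\tau,\infty)$. It tends to zero at infinity, so it vanishes. Uniqueness of Laplace transforms gives $\mathcal L(e^{s\,\cdot})=0$ for $s>1$, and analyticity extends this to all $s$. Thus $\mathcal L$ annihilates polynomials, and $\mathcal L=0$.

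By the Hahn–Banach theorem, the functions $\Gamma*u$ are dense in $C^k(I)$. Approximating a constant in $(\lambda,\min\{B,1/|I|\})$ gives C. ∎

More generally, assume A, let $x_0<\tau$, and suppose that $\Gamma$ is not identically zero on $(-\infty,x_0-\tau)$. Since $\Gamma$ decays, it is not constant there. So some $u$ of integral zero gives $g(x_0)=2\lambda$. Assumption C then holds if $I$ is a sufficiently short interval around $x_0$ and $B$ is sufficiently large.

This covers every proper mixture of two centred double exponential laws with different scales. For such a mixture, $1/\varphi_E$ is a polynomial plus a nonzero multiple of $(1+ct^2)^{-1}$, so $\Gamma$ has exponential tails. For a single double exponential law, or any even $\beta$ in Proposition 3.1, $\Gamma$ is supported at the origin. Assumption C then fails for $\tau>\max I$, and the two theorems do not apply.

### 3.2 Regression Errors

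Assume A–C.

**Example 1 (normal error).** Here $\varepsilon$ is super smooth with $\gamma=2$. Theorem 2.1 gives $R_n\asymp R_n(x_0)\asymp1/\log n$.

**Example 2 (double exponential error).** Here $\varepsilon$ is ordinary smooth with $\gamma=2$. Theorem 2.2 gives $R_n=n^{-2k/(3k+2\beta)+o(1)}$. This has the classical exponent when $k=1$, and it is polynomially slower for every $k\ge2$.

## CHAPTER 4. CONCLUSION AND FUTURE STUDIES

Under Assumptions A–C, censoring hides a smooth component of the design density. The regression function can still be recovered because the law of $(X,m(X))$ is concentrated on a curve. Seeing that curve requires deconvolution of the response, which explains why the smoothness of $\varepsilon$ enters the rate. Among the regression errors treated here, the ordinary smooth exponent of [1, 2] survives exactly when $\varepsilon$ is ordinary smooth with $\gamma\le3/2+1/(2k)$.

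Several questions remain. Theorem 2.2 determines the exponent but not the factor $n^{o(1)}$, and it does not cover pointwise risk or $\gamma\le3/2$. Its estimator is not designed for computation. Both upper bounds use the laws of $\varepsilon$ and $C$. The rates may also change if $m$ is required to be bounded or smooth on the whole line, or if $X$ has a known lower endpoint.
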